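\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\begin{center}
{\Large\bf Thresholds and sharp bounds for robust designs with blocks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

{\small
Mann, Edwards and Zhou showed that using one treatment allocation in both of two blocks is not minimax D-optimal for generalized least squares under first order autoregressive correlation. They conjectured that this holds in general. We settle the question for every number of blocks, every correlation matrix and both of their covariance neighbourhoods. Apart from equicorrelation, where all designs tie, a common allocation is the worst design for the multiplicative neighbourhood, and we bound its efficiency explicitly. For the additive neighbourhood the conjecture holds exactly when the size of the neighbourhood is below a threshold, which we bound with the sharp constant $1/\sqrt2$. We also find the limiting minimax loss per treatment for conditional autoregressions with nonnegative coefficients. For first order autoregression we determine the minimax loss itself up to a factor tending to one, and show that optimal designs have neighbour graphs of logarithmic girth.
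}

\section{Introduction}

Suppose that $t\ge3$ treatments are compared in $b\ge2$ complete blocks under the linear model
\begin{equation}
y_j=X_j\mu+\beta_j{\bf 1}+\epsilon_j,\qquad j=1,\dots,b,\qquad \textstyle\sum_j\beta_j=0.
\label{model}
\end{equation}
Here $\mu\in\mathbb R^t$ contains the treatment means, the $\beta_j$ are fixed block effects, and the permutation matrix $X_j$ allocates treatments to the plots of block $j$. The errors have mean zero and are uncorrelated between blocks. When they are correlated within blocks, the precision with which $\mu$ is estimated depends on the allocations.

Designs for correlated errors were studied by Kiefer and Wynn (1981) and Martin (1986). Optimality and efficiency results for generalized least squares include Gill and Shukla (1985), Kunert (1987), Martin and Eccleston (1991), and Kon\'e and Valibouze (2021). These results concern designs with neighbour balance. For complete blocks laid out in lines, such balance requires $b\ge t/2$, so it is unavailable when there are many treatments and few blocks.

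Wiens and Zhou (2008) minimized the maximum loss over a neighbourhood of a working covariance matrix. For multivariate regression, Gao and Zhou (2019) wrote the resulting criterion as a difference of convex functions. They observed numerically that ordinary least squares can overtake generalized least squares as the neighbourhood grows. Wiens (2025) proved that ordinary least squares is minimax over classes whose largest member is a multiple of the identity.

The closest work is Mann, Edwards and Zhou (2016), referred to below as MEZ. They applied the minimax approach to (\ref{model}) with a multiplicative and an additive neighbourhood. Their Theorem 4 takes $b=2$, $t>3$, correlations $\lambda^{|i-k|}$ and the multiplicative neighbourhood. It states that a D-optimal robust design for generalized least squares does not use the same allocation in both blocks. They conjectured that the conclusion holds generally. Their theorem does not measure the cost of a common allocation, and it does not identify the minimax loss.

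In this paper we decide exactly when the conjectured conclusion holds (Theorems 2 and 3). For the additive neighbourhood it can fail completely: beyond a threshold, a common allocation is the only optimal design up to symmetry. For the multiplicative neighbourhood we then determine the minimax loss for large blocks and any fixed $b$ (Theorems 4 and 5), in a class of models containing that of Theorem 4 of MEZ.

Section 2 sets up the notation and the estimator. Section 3 gives the criterion and a formula for it. The main results and two examples are in Section 4, and Section 5 lists what remains open. The Appendix contains the proofs.

\section{Linear models and estimators}

\subsection{Linear models}

Let $V$ be a positive definite $t\times t$ working correlation matrix, common to the blocks. (With unrelated matrices in different blocks, any design becomes a common allocation after the plots are renumbered.) We choose units in which the working variance is one.

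For blocks of $m\times n$ plots, three standard choices of $V$ are given by the correlation at lag $(k,l)\ne(0,0)$. The nearest neighbour (NN) model has correlation $\rho\neq0$ if $|k|+|l|=1$ and zero otherwise. The doubly geometric (DG) and discrete exponential (DE) models have correlations $\lambda^{|k|+|l|}$ and $\lambda^{\sqrt{k^2+l^2}}$, with $0<\lambda<1$. For $n=1$ both are the first order autoregression, AR(1).

A design is $X=(X_1^\top,\dots,X_b^\top)^\top$, and $X_0$ denotes the design with every $X_j=I$. Put $V_j=X_j^\top VX_j$. A permutation matrix $P$ is a \emph{symmetry} if $P^\top VP=V$. We call $X$ \emph{repeated} if $V_1=\dots=V_b$, that is, if all blocks have the same allocation up to symmetries. All designs are repeated if and only if $V$ is \emph{equicorrelated}, meaning that its off-diagonal entries are equal.

\subsection{Estimators}

The modified generalized least squares estimator $\hat\mu$ of MEZ minimizes
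\[
\sum_j(y_j-X_j\mu-\beta_j{\bf 1})^\top V^{-1}(y_j-X_j\mu-\beta_j{\bf 1})
\]
subject to $\sum_j\beta_j=0$, whatever the true covariance may be. To separate the contrasts from the overall mean, let $d=t-1$ and $e={\bf 1}/\sqrt t$, and choose $H$ so that $(e,H)$ is an orthogonal matrix. Define
\[
Q_j=(H^\top V_jH)^{-1},\qquad \gamma_j=Q_jH^\top V_je,\qquad s=(e^\top V^{-1}e)^{-1}.
\]
The eigenvalues of $H^\top VH$ are denoted by $\ell_1\le\dots\le\ell_d$. An average over the blocks is written $\av{A_j}$ or $\bar A$. Inequalities between symmetric matrices refer to the positive semidefinite order.

\section{Minimax design criterion}

In the neighbourhoods of MEZ, each $Cov(\epsilon_j)$ may be any matrix between $0$ and $V+\alpha K$, where $\alpha\ge0$. We call the neighbourhood \emph{multiplicative} if $K=V$ and \emph{additive} if $K=I$. A D-optimal robust design minimizes the maximum of $\det Cov(\hat\mu)$ over the neighbourhood.

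Since $\hat\mu$ is linear, the maximum occurs when every $Cov(\epsilon_j)$ equals $V+\alpha K$ (MEZ, Theorem 1). Write $\phi_\alpha(X)$ for the maximum when $K=I$. The maximum when $K=V$ is then $(1+\alpha)^t\phi_0(X)$, so in that case the problem is to minimize $\phi_0$.

\begin{theorem}
Let $F_j=Q_j+\alpha Q_j^2$ and
\[
N_j=\begin{pmatrix}s+\alpha+\alpha\gamma_j^\top\gamma_j&-\alpha\gamma_j^\top Q_j\\-\alpha Q_j\gamma_j&F_j\end{pmatrix}.
\]
Then
\begin{equation}
\phi_\alpha(X)=\frac{\det\bar N}{b^t(\det\bar Q)^2},\qquad \phi_0(X)=\frac{s}{b\det\sum_jQ_j}.
\label{loss}
\end{equation}
A design is repeated if and only if $Q_1=\dots=Q_b$, and its loss is then $\phi_\alpha(X_0)=b^{-t}\det(V+\alpha I)$.
\end{theorem}

\section{Construction of robust designs}

\subsection{Theoretical properties for arbitrary correlation}

We begin with the multiplicative neighbourhood.

\begin{theorem}
Let $b$, $t$ and $V$ be arbitrary.
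\begin{description}
\item{(i)} Every design satisfies $\phi_0(X)\le\phi_0(X_0)$, with equality if and only if it is repeated.
\item{(ii)} The efficiency of $X_0$ satisfies
\[
\frac{\min_X\phi_0(X)}{\phi_0(X_0)}\le\eta:=\max_{x>0}\prod_{i=1}^d\frac{b^b\,x/\ell_i}{(b-1+x/\ell_i)^b},
\]
and $\eta<1$ unless $V$ is equicorrelated.
\end{description}
\end{theorem}

This proves the conjecture for the multiplicative neighbourhood, with equicorrelation as the only exception. Part (i) uses concavity of the log determinant, as MEZ did. Formula (\ref{loss}) is what makes this argument apply to every design. Part (ii) combines the averaging over permutations of Marcus, Spielman and Srivastava (2018) with an inequality of Anari and Oveis Gharan (2017). Theorem 4 will show that its exponential rate cannot be improved in general.

For the additive neighbourhood, $\log\phi_\alpha$ is a difference of two concave terms, and the answer depends on $\alpha$.

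\begin{theorem}
Let $b$ and $t$ be arbitrary, let $K=I$, and suppose that $V$ is not equicorrelated.
\begin{description}
\item{(i)} If $X$ is not repeated, then $\phi_\alpha(X)/\phi_\alpha(X_0)$ is strictly increasing in $\alpha\ge0$. It equals one at a single point $\alpha(X)$, and
\[
0<\alpha(X)<\ell_d/\sqrt2 .
\]
\item{(ii)} Let $\alpha^*$ be the largest $\alpha(X)$. If $\alpha<\alpha^*$, no repeated design is a D-optimal robust design. If $\alpha>\alpha^*$, the D-optimal robust designs are exactly the repeated designs. If $\alpha=\alpha^*$, the repeated designs are optimal together with some others.
\item{(iii)} Suppose that some symmetry takes a plot $i$ to a plot $i'$, while the transposition of $i$ and $i'$ is not a symmetry. Then
\[
\ell_1/\sqrt2<\alpha^*<\ell_d/\sqrt2 .
\]
\end{description}
\end{theorem}

The condition in (iii) holds for the NN, DG and DE models on every rectangle with $t\ge4$. To see this, assume $m\ge n$. A reflection takes plot $(1,1)$ to plot $(m,1)$. These two plots have different correlations with $(1,2)$ if $n\ge2$, and with $(2,1)$ if $n=1$.

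As $\rho$ or $\lambda$ tends to zero, $\ell_1$ and $\ell_d$ tend to one, so $\alpha^*\to1/\sqrt2$. Both constants in (iii) are therefore best possible, for every $b\ge2$ and $t\ge4$.

\subsection{Theoretical properties for large blocks}

We return to the multiplicative neighbourhood and ask how small $\phi_0$ can be. Let a block be an interval in $\mathbb Z$ or a rectangle in $\mathbb Z^2$. Integrals over the frequency $\omega$ are taken with respect to the uniform probability measure on $[-\pi,\pi]$ or $[-\pi,\pi]^2$. A stationary conditional autoregression (Besag, 1974) with nonnegative coefficients has
\begin{equation}
V_{ii'}=\int\frac{\cos((i-i')\cdot\omega)}{w(\omega)},\qquad w(\omega)=a_0-\sum_{k\ne0}a_k\cos(k\cdot\omega),
\label{car}
\end{equation}
where $a_k\ge0$, $\sum_{k\ne0}a_k<a_0$ and $\int1/w=1$. Define $\kappa$ by
\begin{equation}
\log\kappa=\max_{z>0}\left\{(b-1)\log\frac{bz}{b-1}-b\int\log(w+z)\right\}.
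\label{kappa}
\end{equation}

\begin{theorem}
Under (\ref{car}), every design satisfies $\phi_0(X)\ge\kappa^t$. If $b$ and $w$ are fixed and all side lengths of the block tend to infinity, then
\[
\lim\,\{\min_X\phi_0(X)\}^{1/t}=\lim\,\{\eta\,\phi_0(X_0)\}^{1/t}=\kappa .
\]
\end{theorem}

Expressions of the type (\ref{kappa}) are known as logarithmic potentials of free convolutions; see Concetti, Belius and Genovese (2025). Theorem 4 shows that, under (\ref{car}), no allocation can do better than this value.

For AR(1) errors we can remove the $t$th root and describe the optimal designs. The \emph{neighbour graph} of a design has the treatments as vertices and one edge for each pair of adjacent plots. Two parallel edges count as a cycle of length two.

\begin{theorem}
Let $V=(\lambda^{|i-k|})$ with $0<\lambda<1$. Let $u$ be the smaller root of $(2b-1)u^2-b(\lambda+\lambda^{-1})u+1=0$, and put
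\[
L_t=\left\{\frac{1-u^2}{(1-u\lambda)^2}\right\}^b\left\{\frac{u(1-\lambda^2)(1-u^2)^{b-1}}{\lambda}\right\}^t .
\]
There is a constant $c=c(b,\lambda)>0$ such that the following hold.
\begin{description}
\item{(i)} $\phi_0(X)\ge L_t$ for every $t$ and every design.
\item{(ii)} $\min_X\phi_0(X)=\{1+O(t^{-c})\}L_t$ as $t\to\infty$.
\item{(iii)} For large $t$, the neighbour graph of every design minimizing $\phi_0$ has no cycle shorter than $c\log t$. The treatments on any two of the $2b$ end plots are at distance at least $c\log t$ in this graph.
\end{description}
\end{theorem}

In particular, for large $t$ no two treatments are neighbours twice in an optimal design. MEZ noticed this pattern in their numerical examples for the NN model.

The relation between D-optimality and spanning trees is surveyed by Bailey and Cameron (2011). That short cycles lower such determinants goes back to McKay (1983); see also Lyons (2005). Our proof uses a weighted form of the identity of Bass (1992), with reflections at the end plots.

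\subsection{Applications}

\noindent{\bf Example 1} Take AR(1) correlation with $t=4$ and $\lambda=0.9$. In the normalized basis formed from $(1,0,0,-1)$, $(0,1,-1,0)$ and $(1,-1,-1,1)$,
\[
H^\top VH=\begin{pmatrix}0.271&0.09\\0.09&0.1\end{pmatrix}\oplus(0.1045).
\]
Theorem 3 gives $0.043<\alpha^*<0.219$ for every $b$. At $\alpha=0.3$, one of the sizes suggested by MEZ, the repeated designs are thus the worst designs for $K=V$ and the only optimal designs for $K=I$.

\medskip
\noindent{\bf Example 2} Take AR(1) correlation with $b=2$ and $\lambda=0.5$. Then $u=(5-\sqrt{13})/6$, and the optimal value of $\phi_0^{1/t}$ tends to $0.3298$, to four decimals. The limit for $X_0$ is $0.375$. Hence the efficiency of a common allocation decays geometrically in $t$, with ratio about $0.879$.

\subsection{Guidelines for using robust designs}

For $K=V$, a repeated design should be avoided. With AR(1) errors and large $t$, the proof of Theorem 5 gives a randomized construction whose efficiency tends to one.

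For $K=I$ and $\alpha\ge\ell_d/\sqrt2$, no numerical search is needed, because $X_0$ is optimal for $\hat\mu$. If the estimator may be changed, it is better to weight by $(V+\alpha I)^{-1}$. This leaves the loss of $X_0$ unchanged. Theorem 2, applied to $(V+\alpha I)/(1+\alpha)$, then shows that every non-repeated design has a smaller loss.

\section{Conclusion}

Apart from equicorrelation, the conjecture of MEZ is true for the multiplicative neighbourhood, and it is true for the additive neighbourhood precisely when $\alpha<\alpha^*$. For the correlation model and neighbourhood of their Theorem 4, the minimax loss is now known up to a factor $1+o(1)$ for every fixed $b$.

We have not identified the optimal designs for $K=I$ and $0<\alpha<\alpha^*$. Also, Theorems 4 and 5 rely on nonnegative coefficients in (\ref{car}). For the NN model and the two-dimensional DG and DE models, Theorems 2 and 3 apply, but we have not determined the limiting minimax loss.

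\section*{Appendix: Proofs}

\noindent{\bf Proof of Theorem 1:} We have $X_je=e$ and $X_jH=HO_j$, where $O_j=H^\top X_jH$ is orthogonal. If $Q$ and $\gamma$ correspond to the identity allocation, then
\begin{equation}
Q_j=O_j^\top QO_j,\qquad\gamma_j=O_j^\top\gamma .
\label{conj}
\end{equation}
The variables $m_j=e^\top X_j^\top y_j$ and $z_j=H^\top X_j^\top y_j$ have means $\nu_j=e^\top\mu+\sqrt t\,\beta_j$ and $\tau=H^\top\mu$. The parameters $\nu_1,\dots,\nu_b,\tau$ are unconstrained, and $e^\top\mu=\bar\nu$. By block inversion, the sum of squares defining $\hat\mu$ is
\[
\sum_j\left[(z_j-\tau)^\top Q_j(z_j-\tau)+s^{-1}\{m_j-\nu_j-\gamma_j^\top(z_j-\tau)\}^2\right].
\]
Its minimizer satisfies
\[
\bar G\,(e,H)^\top\hat\mu=\av{G_j\binom{m_j}{z_j}},\qquad G_j=\begin{pmatrix}1&-\gamma_j^\top\\0&Q_j\end{pmatrix}.
\]
Direct multiplication gives $G_j(e,H)^\top(V_j+\alpha I)(e,H)G_j^\top=N_j$. So the right side has covariance $\bar N/b$ when every $Cov(\epsilon_j)=V+\alpha I$. Since $\det\bar G=\det\bar Q$, this proves (\ref{loss}). It also shows that $N_j$ is positive definite and that $\det N_j=(\det Q)^2\det(V+\alpha I)$, which gives the loss of a repeated design.

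Clearly $V_j=V_k$ implies $Q_j=Q_k$. Conversely, if $Q_j=Q_k$ then $H^\top(V_j-V_k)H=0$, so $V_j-V_k=\xi{\bf 1}^\top+{\bf 1}\xi^\top$ for some vector $\xi$. The diagonal of $V_j-V_k$ is zero, so $\xi=0$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 2:} By (\ref{conj}) and strict concavity of $\log\det$, we have $\det\bar Q\ge\det Q$, with equality only if the $Q_j$ coincide. Theorem 1 now gives (i).

For (ii), choose the $X_j$ independently and uniformly at random. Define $E_0,\dots,E_d$ by
\[
\prod_{i=1}^d(1+y/\ell_i)=\sum_k\binom dkE_ky^k .
\]
The map $X_j\mapsto O_j$ is the standard representation of the symmetric group. Its exterior powers are irreducible over $\mathbb C$ (Fulton and Harris, 1991, Proposition 3.12). By Schur's lemma, the expected matrix of $k\times k$ minors of $Q_j$ is scalar, and its trace shows that it equals $E_kI$.

Expand $\det\sum_jQ_j$ by linearity in the rows, and then by Laplace's rule. Each term is a product of one minor from each $Q_j$, and only products of principal minors have nonzero expectation. Thus
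\begin{equation}
\mathbb E\det\sum_jQ_j=\sum_{(J_1,\dots,J_b)}\prod_jE_{|J_j|},
\label{edet}
\end{equation}
where the sum runs over ordered partitions of $\{1,\dots,d\}$ into $b$ possibly empty sets.

A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use the following case of Theorem 1.1 of Anari and Oveis Gharan (2017). Let $p$ and $\tilde p$ be stable polynomials in $k$ variables, of degree at most one in each, with nonnegative coefficients $p_J$ and $\tilde p_J$. Then for $0<a<1$,
\begin{equation}
\sum_Jp_J\tilde p_J\ge\{a^a(1-a)^{1-a}\}^k\capa(p)\capa(\tilde p),\qquad \capa(p)=\inf_{y>0}\frac{p(y)}{\prod_iy_i^a}.
\label{aog}
\end{equation}
Take $k=bd$, $a=1/b$ and
\[
p(y)=\prod_{j=1}^b\ \sum_{J\subseteq\{1,\dots,d\}}E_{|J|}\prod_{i\in J}y_{ij},\qquad \tilde p(y)=\prod_{i=1}^d\sum_{j=1}^by_{ij}.
\]
The left side of (\ref{aog}) is then (\ref{edet}). The polynomial $\tilde p$ is stable, and $\capa(\tilde p)=b^d$ by the arithmetic--geometric mean inequality.

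Each factor of $p$ is the polarization of the real-rooted polynomial $\prod_i(1+y/\ell_i)$. Polarization preserves stability, by the Grace--Walsh--Szeg\H o theorem (see Anari and Oveis Gharan, 2017, Theorem 2.8). The logarithm of each factor is convex and symmetric in the variables $\log y_{ij}$, so these may be taken equal in the infimum. Hence
\[
\capa(p)=\inf_{y>0}y^{-d}\prod_i(1+y/\ell_i)^b .
\]
Putting $y=x/(b-1)$, we obtain
\[
\max_X\det\sum_jQ_j\ \ge\ \inf_{x>0}\prod_i\frac{(b-1+x/\ell_i)^b}{b^{b-1}x}.
\]
For $X_0$ the determinant is $\prod_i(b/\ell_i)$, so (\ref{loss}) gives the bound.

The $i$th factor in $\eta$ increases to the value one at $x=\ell_i$ and then decreases. The maximum is therefore attained in $[\ell_1,\ell_d]$, and $\eta=1$ only if $\ell_1=\ell_d$. In that case $Q$ is scalar, every design is repeated, and $V$ is equicorrelated. \hfill$\Box$

\bigskip
The constant in Theorem 3 comes from the following matrix inequality.

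\begin{lemma}
Let $a=1/\sqrt2$, let $A_1,\dots,A_b$ be positive definite and not all equal, and put
\[
\Psi(A_1,\dots,A_b)=\log\det\av{A_j+A_j^2}-2\log\det\bar A-\av{\log\det(I+A_j^{-1})}.
\]
(i) If every $A_j\ge aI$, then $\Psi>0$. (ii) If every $A_j\le aI$, then $\Psi<0$.
\end{lemma}

\noindent{\bf Proof:} Let $\Sigma=\av{(A_j-\bar A)^2}\neq0$ and $Y_v=\Sigma^{1/2}(\bar A+vI)^{-2}\Sigma^{1/2}$. Put
\[
Y=\int_0^1Y_v\,dv=\Sigma^{1/2}(\bar A+\bar A^2)^{-1}\Sigma^{1/2},\qquad\tilde Y=\int_0^1\frac{Y_v}{a+v}\,dv .
\]
To compare these matrices, consider
\[
k(x)=\int_0^1\left(\frac1{a+v}-1\right)\frac{dv}{(x+v)^2},\qquad k(a)=\frac{1-2a^2}{2a^2(1+a)^2}=0 .
\]
The integrand of $k(a)$ changes sign once, from positive to negative. The integrand of $k(x)$ is obtained by multiplying it by $\{(a+v)/(x+v)\}^2$. This factor increases in $v$ if $x>a$ and decreases if $x<a$. Thus $k(x)\le0$ for $x\ge a$ and $k(x)\ge0$ for $0<x\le a$. Since $\tilde Y-Y=\Sigma^{1/2}k(\bar A)\Sigma^{1/2}$, we get $\tilde Y\le Y$ in case (i) and $\tilde Y\ge Y$ in case (ii).

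Write $C_j=A_j+vI$. From $\log(1+1/x)=\int_0^1(x+v)^{-1}dv$,
\[
\Psi=\log\det(I+Y)-\int_0^1\psi(v)\,dv,\qquad\psi(v)=\tr\left(\av{C_j^{-1}}-\bar C^{-1}\right).
\]
Completing the square in the matrix $T$ shows that
\begin{equation}
\psi(v)=\min_T\tr\av{(I-C_jT)^\top C_j^{-1}(I-C_jT)},
\label{var}
\end{equation}
with the minimum at $T=\bar C^{-1}$.

In case (ii), $C_j^{-1}\ge I/(a+v)$. Taking $T=\bar C^{-1}$ gives $\psi(v)\ge\tr Y_v/(a+v)$. Hence $\int_0^1\psi\ge\tr\tilde Y\ge\tr Y>\log\det(I+Y)$.

In case (i), $C_j^{-1}\le I/(a+v)$. Take $T=(\bar C^2+\Sigma)^{-1}\bar C$ in (\ref{var}). Since $\av{C_j^2}=\bar C^2+\Sigma$, and $\bar C^{-1}\Sigma\bar C^{-1}$ has the same eigenvalues as $Y_v$,
\[
(a+v)\psi(v)\le\tr\{I-\bar C(\bar C^2+\Sigma)^{-1}\bar C\}=\tr\{I-(I+Y_v)^{-1}\}<\log\det(I+Y_v).
\]
The measure $dv/(a+v)$ on $[0,1]$ has mass $\log(1+\sqrt2)<1$. Assign the remaining mass to the zero matrix and apply Jensen's inequality. This gives $\int_0^1\psi<\log\det(I+\tilde Y)\le\log\det(I+Y)$. \hfill$\Box$

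\bigskip
\noindent{\bf Proof of Theorem 3:} Fix a non-repeated design. By Theorem 1,
\[
f(\alpha):=\log\frac{\phi_\alpha(X)}{\phi_\alpha(X_0)}=\log\frac{\det\bar N}{\det N_1}-2\log\frac{\det\bar Q}{\det Q_1}.
\]
Theorem 2 gives $f(0)<0$. For $\alpha>0$ define
\[
x_j=\alpha F_j^{-1}Q_j\gamma_j,\qquad x=\bar F^{-1}\av{F_jx_j},\qquad\delta=\av{(x-x_j)^\top F_j(x-x_j)}.
\]
Let $s_\alpha>0$ be the Schur complement of $F_j$ in $N_j$, and let $p=x_j^\top Q_jx_j$. By (\ref{conj}), neither depends on $j$.

The quadratic form of $N_j$ at $(1,y^\top)^\top$ equals $s_\alpha+(y-x_j)^\top F_j(y-x_j)$. Averaging and minimizing over $y$ shows that the Schur complement of $\bar F$ in $\bar N$ is $s_\alpha+\delta$. Therefore
\begin{equation}
f(\alpha)=\Psi(\alpha Q_1,\dots,\alpha Q_b)+\log(1+\delta/s_\alpha).
\label{split}
\end{equation}
Lemma 1(i) now gives $f(\ell_d/\sqrt2)>0$.

We next show that $f'(\alpha)>0$. Block inversion gives
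\[
N_j^{-1}=(0\oplus F_j^{-1})+\frac1{s_\alpha}\binom1{x_j}\binom1{x_j}^{\!\top},\qquad
\bar N^{-1}=(0\oplus\bar F^{-1})+\frac1{s_\alpha+\delta}\binom1x\binom1x^{\!\top}.
\]
Since $\alpha\,dN_j/d\alpha=N_j-(s\oplus Q_j)$, it follows that
\begin{equation}
\alpha f'(\alpha)=D+\frac{s+p}{s_\alpha}-\frac{s+x^\top\bar Qx}{s_\alpha+\delta},\qquad D=\av{\tr(I+\alpha Q_j)^{-1}}-\tr\bar F^{-1}\bar Q .
\label{deriv}
\end{equation}
Put $T_j=F_j^{-1}Q_j-\bar F^{-1}\bar Q$ and
\[
\Omega=\av{T_j^\top F_jT_j}=\av{Q_j(I+\alpha Q_j)^{-1}}-\bar Q\bar F^{-1}\bar Q,\qquad\chi=\tr\bar Q^{-1}\Omega .
\]
Then $0\le\Omega\le\chi\bar Q$. Convexity of the matrix inverse gives
\[
\av{Q_j(I+\alpha Q_j)^{-1}}\le\bar Q(I+\alpha\bar Q)^{-1}.
\]
The trace of the inverse is strictly convex and the $Q_j$ are not all equal, so
\[
\chi\le\tr(I+\alpha\bar Q)^{-1}-\tr\bar F^{-1}\bar Q<D .
\]
Using $\av{F_j(x-x_j)}=0$ and then the Cauchy--Schwarz inequality, we have
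\[
x^\top\bar Qx=\av{x^\top Q_jx_j}+\av{(T_jx)^\top F_j(x-x_j)}\le(x^\top\bar Qx)^{1/2}\left(\sqrt p+\sqrt{\chi\delta}\right).
\]
A second application of Cauchy--Schwarz yields
\[
x^\top\bar Qx\le(\sqrt p+\sqrt{\chi\delta})^2\le(s_\alpha+\delta)(p/s_\alpha+\chi).
\]
Substituting in (\ref{deriv}) gives $\alpha f'(\alpha)\ge D-\chi>0$. This proves (i). Part (ii) follows because there are finitely many designs and all repeated designs have the same loss.

For (iii), take $\alpha=\ell_1/\sqrt2$. By (\ref{conj}), $Hx_j=X_j^\top\xi$ for a vector $\xi$ that does not depend on the allocation. Since $x_j$ is determined by $V_j$, every symmetry fixes $\xi$, and hence $\xi_i=\xi_{i'}$.

Let $X_1$ be the transposition of $i$ and $i'$, and let the other $X_j$ equal $I$. This design is not repeated, but its vectors $x_j$ coincide, so $\delta=0$. By (\ref{split}) and Lemma 1(ii), $f(\ell_1/\sqrt2)<0$. Thus $\alpha(X)>\ell_1/\sqrt2$. \hfill$\Box$

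\bigskip
For the last two theorems put $W_j=V_j^{-1}$ and $W=\sum_jW_j$. Under the working covariance, the information matrix for $\mu$ is found by minimizing $\sum_j(\mu+\beta_j{\bf 1})^\top W_j(\mu+\beta_j{\bf 1})$ subject to $\sum_j\beta_j=0$. This gives
\begin{equation}
\phi_0(X)=\frac1{\det(W-U)}\ge\frac1{\det W},\qquad U=\frac{\sum_j(W_j-\bar W){\bf 1}{\bf 1}^\top(W_j-\bar W)}{{\bf 1}^\top V^{-1}{\bf 1}} .
\label{info}
\end{equation}
We also need a version of the identity of Bass (1992). Related expansions of Gaussian determinants appear in Johnson, Chernyak and Chertkov (2009).

\begin{lemma}
Let $\Theta$ be a zero-one matrix with a single one in each column and $q+1\ge2$ ones in each row. Let $\Gamma$ be symmetric with nonnegative entries and row sums less than $1/q$. Put $B=\Gamma(\Theta^\top\Theta-I)$. Then
\[
\det\{I-\Theta(I+\Gamma)^{-1}\Gamma\Theta^\top\}=\frac{e^{-Z}}{\det(I+\Gamma)},\qquad Z=\sum_{k\ge1}\frac{\tr B^k}k\ge0 .
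\]
\end{lemma}

\noindent{\bf Proof:} The matrix $B$ has nonnegative entries and row sums less than one, so $\det(I-B)=e^{-Z}$ and $Z\ge0$. Also $I+\Gamma$ is positive definite, and $I-B=(I+\Gamma)\{I-(I+\Gamma)^{-1}\Gamma\Theta^\top\Theta\}$. Now apply $\det(I-PR)=\det(I-RP)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 4:} The function in (\ref{kappa}) tends to $-\infty$ at both ends of $(0,\infty)$. Let $z$ be a maximizer and put $\zeta=bz/(b-1)$. Differentiation gives $\int1/(w+z)=1/\zeta$.

Define $C$ as $V$ is defined in (\ref{car}), with $w+z$ in place of $w$. A geometric series shows that the Fourier coefficients of $1/(w+z)$ are nonnegative, with sum $1/(w(0)+z)<1/z$. Hence $T=\zeta C-I$ has zero diagonal, nonnegative entries, and row sums less than $\zeta/z-1=1/(b-1)$.

For a vector $y$ indexed by the plots, write $\hat y(\omega)=\sum_ky_k\exp(\mathrm i\,k\cdot\omega)$. Given $x$, put $y_1=V^{-1}x$, $y_2=zx$ and $y=y_1+y_2$. Then
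\[
y^\top Cy=\int\frac{|\hat y_1+\hat y_2|^2}{w+z}\le\int\left(\frac{|\hat y_1|^2}w+\frac{|\hat y_2|^2}z\right)=x^\top y .
\]
Thus $x^\top C^{-1}x\ge2x^\top y-y^\top Cy\ge x^\top y$, that is, $V^{-1}+zI\le C^{-1}$.

Apply Lemma 2 with $\Theta=X^\top$, $\Gamma=T\oplus\dots\oplus T$ and $q=b-1$. Since $bz=(b-1)\zeta$,
\[
W\le\sum_jX_j^\top(C^{-1}-zI)X_j=\zeta\{I-\Theta(I+\Gamma)^{-1}\Gamma\Theta^\top\}.
\]
With (\ref{info}), this gives $\phi_0(X)\ge\zeta^{(b-1)t}(\det C)^b$.

Let $v_1,\dots,v_t$ be orthonormal eigenvectors of $C$. Then $\int|\hat v_i|^2=1$ and $\sum_i|\hat v_i|^2=t$, so Jensen's inequality gives
\[
\log\det C=\sum_i\log\int\frac{|\hat v_i|^2}{w+z}\ge-t\int\log(w+z).
\]
Hence $\phi_0(X)\ge\kappa^t$.

For the upper bound, substitute $x=(b-1)/z$ in Theorem 2, with $z$ now variable:
\[
\min_X\phi_0(X)\le\eta\,\phi_0(X_0)=\frac sb\,\max_{z>0}\prod_{i=1}^d\frac{\{bz/(b-1)\}^{b-1}}{(z+1/\ell_i)^b}.
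\]
The eigenvalues of $V$ lie in $[1/\max w,1/\min w]$, and so do $s$ and the $\ell_i$. By Szeg\H o's theorem for multilevel Toeplitz matrices (Tyrtyshnikov, 1996), the empirical distribution of the eigenvalues of $V$ converges to the distribution of $1/w(\omega)$. By interlacing, the same holds for the $\ell_i$.

Both the last maximum and the one in (\ref{kappa}) are attained in the fixed interval $(b-1)[\min w,\max w]$. On that interval, $t^{-1}\sum_i\log(z+1/\ell_i)\to\int\log(w+z)$ uniformly, by equicontinuity. Therefore $\{\eta\,\phi_0(X_0)\}^{1/t}\to\kappa$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 5:} Implied constants depend only on $b$ and $\lambda$. Put $q=2b-1$. The quadratic defining $u$ is positive at $0$ and negative at both $\lambda$ and $1/q$. Hence $0<u<\lambda$ and $\theta:=qu<1$. Let $r=u(\lambda-u)/(1-u\lambda)$, so that $0<r<u$.

\medskip
\noindent\emph{Step 1: An exact expansion.} Let $A$ be the adjacency matrix of the neighbour graph. Let $E$ be the diagonal matrix counting the end plots that each treatment occupies. The tridiagonal form of $V^{-1}$ gives
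\[
(1-\lambda^2)W=b(1+\lambda^2)I-\lambda A-\lambda^2E .
\]
Split each edge into two half-edges. For each end plot, attach an unpaired half-edge, called a \emph{stub}, to its treatment. Every vertex now has $2b$ half-edges.

Let $\Theta$ be the incidence matrix of vertices and half-edges. Let $\Gamma$ be block diagonal, with block $\left(\begin{smallmatrix}0&u\\u&0\end{smallmatrix}\right)$ for each edge and block $(r)$ for each stub. As $r/(1+r)=u(\lambda-u)/(1-u^2)$,
\begin{align*}
I-\Theta(I+\Gamma)^{-1}\Gamma\Theta^\top&=I-\frac{uA-u^2(2bI-E)}{1-u^2}-\frac{r}{1+r}E\\
&=\frac{(1+qu^2)I-uA-u\lambda E}{1-u^2}=\frac{u(1-\lambda^2)}{\lambda(1-u^2)}\,W .
\end{align*}
Moreover $\det(I+\Gamma)=(1-u^2)^{b(t-1)}(1+r)^{2b}$ and $1+r=(1-u^2)/(1-u\lambda)$. Lemma 2 therefore gives $1/\det W=L_te^Z$.

The entries of $V^{-1}{\bf 1}$ equal $(1-\lambda)/(1+\lambda)$, except for the two end entries, which equal $1/(1+\lambda)$. So $\tr U=O(1/t)$ in (\ref{info}). Diagonal dominance gives $V^{-1}\ge\frac{1-\lambda}{1+\lambda}I$. Hence $\det(I-W^{-1}U)\ge1-\tr W^{-1}U=1-O(1/t)$. Uniformly over designs, we obtain
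\begin{equation}
L_te^Z\le\phi_0(X)\le\{1+O(1/t)\}L_te^Z .
\label{two}
\end{equation}
This proves (i).

We interpret $Z$ in terms of walks. A step leaves a vertex along a half-edge. It either crosses an edge, with weight $u$, or returns along a stub, with weight $r$. A \emph{circuit} is a closed walk, with a marked first step, in which no step leaves by the half-edge on which the cyclically preceding step arrived. Its weight is the product of the weights of its steps, and its reversal is also a circuit.

Then $\tr B^k$ is the total weight of the circuits of length $k$. The row sums of $B$ are at most $\theta$. So the circuits of length $k$ that leave by a given half-edge at some step contribute at most $\theta^k$ to $Z$.

\medskip
\noindent\emph{Step 2: A graph with few circuits.} We use the exposure argument of Broder and Shamir (1987). Let $\pi_1,\dots,\pi_b$ be independent uniformly random $t$-cycles on the treatments. Let $\mathcal G$ be the multigraph formed by the corresponding $b$ Hamilton cycles, and let $n_k$ be its number of circuits of length $k$. A circuit is determined by its first vertex and one of the $2bq^{k-1}$ reduced words of length $k$ in the letters $\pi_j^{\pm1}$.

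Fix the vertex and the word, assume $k\le t/2$, and reveal the walk step by step. Until a vertex is revisited, each step uses an arc not yet revealed. If $i<k$ arcs of $\pi_j$ are known, they form $t-i$ directed paths, counting isolated vertices, and all cyclic orders of these paths are equally likely. The next vertex is thus uniform on a set of at least $t-k$ vertices.

Consequently the walk closes with probability at most $k^2/(t-k)\le2k^2/t$. The bound $2k^2/t$ is trivial for $k>t/2$. Hence $\mathbb En_k\le3k^2q^k$ and $\mathbb E\sum_kn_k/(k^4q^k)<5$. With probability at least $1/2$,
\begin{equation}
n_k\le10k^4q^k\quad\mbox{for all }k .
\label{few}
\end{equation}
Fix a graph $\mathcal G$ with this property.

\medskip
\noindent\emph{Step 3: Removing short cycles.} We switch pairs of distant edges, a device going back to Erd\H os and Sachs (1963). Choose $\varepsilon\in(0,1)$ with $q^\varepsilon\theta<1$, and put
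\[
h=\lfloor\log t/(4\log q)\rfloor,\qquad g=\lfloor\varepsilon h\rfloor .
\]
Let $e_1,\dots,e_M$ be the edges of $\mathcal G$ lying on cycles of length at most $g$. By (\ref{few}), $M=O(g^4q^g)$.

Call an edge \emph{clean} if the vertices within distance $h$ of its ends induce a tree. An edge that is not clean is within distance $h$ of a cycle of length at most $2h+2$. By (\ref{few}), there are only $O(h^4q^{3h})=o(t)$ such edges.

For large $t$ we can greedily choose clean edges $f_1,\dots,f_{M+b}$, at distance more than $h$ from each other and from all the $e_i$. Indeed, at each stage the distance conditions exclude $O((M+b)q^h)=o(t)$ edges. We take $f_i$ in the same Hamilton cycle as $e_i$ for $i\le M$, and $f_{M+j}$ in the $j$th Hamilton cycle.

For $i=1,\dots,M$ in turn, delete $e_i$ and $f_i$ from their Hamilton cycle. Join the two resulting paths into a Hamilton cycle in the other possible way. Each of the two new edges connects an end of $e_i$ to an end of $f_i$. Finally delete $f_{M+1},\dots,f_{M+b}$. This leaves $b$ Hamilton paths, which we use as the allocations of a design. We bound its value of $Z$ by considering two kinds of circuit.

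A circuit that uses no new edge and no stub is a circuit of $\mathcal G$ avoiding every $e_i$. It contains a cycle, so its length exceeds $g$.

Any other circuit, reversed if necessary, arrives at an end of some $f_i$ along a new edge or stub. In the tree of radius $h$ around $f_i$, only the two half-edges of $f_i$ have been altered. The next $h$ steps must therefore move steadily away from $f_i$ in this tree, so the length of the circuit exceeds $h$.

The new edges and stubs comprise $4M+2b$ half-edges. Hence
\[
Z\le\sum_{k>g}10k^3\theta^k+(4M+2b)\sum_{k>h}\theta^k=O\left(g^3\theta^g+g^4(q^\varepsilon\theta)^h\right)=O(t^{-c_1})
\]
for some $c_1\in(0,1)$. Together with (\ref{two}), this proves (ii) for every $c\le c_1$.

\medskip
\noindent\emph{Step 4: Optimal designs.} By (\ref{two}) and Step 3, every minimizer of $\phi_0$ has $Z=O(t^{-c_1})$. A cycle of length $k$ in its neighbour graph contributes at least $u^k$ to $Z$. Two distinct stubs whose vertices are at distance $k\ge0$ contribute at least $r^2u^{2k}$, through the circuit that runs back and forth between them. In both cases $k\ge c\log t$ for large $t$, provided that $c>0$ is small enough. This proves (iii). \hfill$\Box$

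\vspace{0.2in}
\noindent{\Large\bf References}
{\small
\begin{description}
\item Anari, N. and Oveis Gharan, S. (2017). A generalization of permanent inequalities and applications in counting and optimization. {\em Proceedings of the 49th ACM Symposium on Theory of Computing}. Theorem numbers refer to arXiv:1702.02937.

\item Bailey, R.A. and Cameron, P.J. (2011). Using graphs to find the best block designs. arXiv:1111.3768.

\item Bass, H. (1992). The Ihara--Selberg zeta function of a tree lattice. {\em International Journal of Mathematics}, 3, 717-797.

\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. {\em Journal of the Royal Statistical Society B}, 36, 192-236.

\item Broder, A. and Shamir, E. (1987). On the second eigenvalue of random regular graphs. {\em 28th Symposium on Foundations of Computer Science}, 286-294.

\item Concetti, F., Belius, D. and Genovese, G. (2025). Variational formula for the logarithmic potential of free additive convolutions. arXiv:2506.19064.

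\item Erd\H os, P. and Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. {\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe}, 12, 251-257.

\item Fulton, W. and Harris, J. (1991). {\em Representation Theory: A First Course}. Springer, New York.

\item Gao, L.L. and Zhou, J. (2019). Minimax D-optimal designs for multivariate regression models with multi-factors. arXiv:1910.00745.

\item Gill, P.S. and Shukla, G.K. (1985). Efficiency of nearest neighbour balanced block designs for correlated observations. {\em Biometrika}, 72, 539-544.

\item Johnson, J.K., Chernyak, V.Y. and Chertkov, M. (2009). Orbit-product representation and correction of Gaussian belief propagation. {\em Proceedings of the 26th International Conference on Machine Learning}.

\item Kiefer, J. and Wynn, H.P. (1981). Optimum balanced block and Latin square designs for correlated observations. {\em Annals of Statistics}, 9, 737-757.

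\item Kon\'e, M. and Valibouze, A. (2021). Nearest neighbor balanced block designs for autoregressive errors. {\em Metrika}, 84, 281-312.

\item Kunert, J. (1987). Neighbour balanced block designs for correlated errors. {\em Biometrika}, 74, 717-724.

\item Lyons, R. (2005). Asymptotic enumeration of spanning trees. {\em Combinatorics, Probability and Computing}, 14, 491-522.

\item Mann, R.K., Edwards, R. and Zhou, J. (2016). Robust designs for experiments with blocks. arXiv:1605.08473.

\item Marcus, A.W., Spielman, D.A. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. {\em SIAM Journal on Computing}, 47, 2488-2509.

\item Martin, R.J. (1986). On the design of experiments under spatial correlation. {\em Biometrika}, 73, 247-277.

\item Martin, R.J. and Eccleston, J.A. (1991). Optimal incomplete block designs for general dependence structures. {\em Journal of Statistical Planning and Inference}, 28, 67-81.

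\item McKay, B.D. (1983). Spanning trees in regular graphs. {\em European Journal of Combinatorics}, 4, 149-160.

\item Tyrtyshnikov, E.E. (1996). A unifying approach to some old and new theorems on distribution and clustering. {\em Linear Algebra and its Applications}, 232, 1-43.

\item Wiens, D.P. (2025). To ignore dependencies is perhaps not a sin. arXiv:2402.04530.

\item Wiens, D.P. and Zhou, J. (2008). Robust estimators and designs for field experiments. {\em Journal of Statistical Planning and Inference}, 138, 93-104.
\end{description}
}

\end{document}
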